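# Dictionary-Restricted Descent and the Geometry of the Space: The Best Rate over All Energies

Claude

*Autonomous unpublished manuscript*

## Abstract

Greedy descent over a norming dictionary in a Banach space converges at a rate governed by the smoothness and ellipticity of the functional. We ask which rates the space itself permits. The functional may be chosen freely, and the error is measured in the worst case over right-hand sides, initial points and dictionaries with a given norming constant. We prove that the best exponent is $sp/(s-1-p)$, where $1+p$ and $s$ are the martingale type and cotype indices of the space. The lower bound holds for every admissible functional, at every iteration, and for every norming constant larger than one. We also prove that some functional gives exponential convergence if and only if the space is isomorphic to a Hilbert space. In particular, for $q>2$, no functional on $W_0^{1,q}$ has a better worst-case order than the $q$-Laplacian energy.

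## 1 Introduction

Berasategui, Berná and Falcó [2] study the iteration
$$u_{m+1}=u_m+z_m,\qquad z_m\in\arg\min_{z\in\mathcal D}\mathcal E(u_m+z),$$
in a reflexive Banach space $X$, where $\mathcal D$ is a weakly closed balanced cone with a norming unit slice. They assume that $\mathcal E'$ is $p$-Hölder on bounded sets and elliptic of order $s$. They obtain an algebraic rate when $s>p+1$ and an exponential rate when $s=p+1$. The dictionary enters only through its norming constant, and the hypotheses are unchanged when a right-hand side $f\in X^*$, which we call a *load*, is subtracted from $\mathcal E$.

These conditions are only sufficient. For instance, $\|u\|_q^q$ is minimized exponentially fast on $L^q$ although $s>p+1$ when $q\ne2$ (Section 4.1). This suggests the following question: *on a given space, how fast can the method be for all loads and all norming dictionaries, if we are free to design the functional?* We show that the answer is an isomorphic invariant of $X$, and we compute it.

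### 1.1 Literature Review

Upper bounds are well understood. The order $m^{-sp/(s-1-p)}$, which improves on the order $m^{-p/(s-1-p)}$ stated in [2], was obtained by Nguyen and Petrova [10] for orthogonal matching pursuit and by Park [11] for additive Schwarz methods. Their argument applies to the present algorithm. Temlyakov [14] also studies greedy minimization under geometric conditions on the dictionary.

Particular functionals can do better than their exponents predict. Lee and Park [9] prove asymptotic linear convergence of Schwarz methods for the discretized $q$-Laplacian. Bargetz and Medjic [1] prove linear convergence of alternating Bregman projections in non-Hilbertian spaces, under a regularity condition on the subspaces.

The closest obstruction that we know is that a strongly convex functional with Lipschitz derivative exists only on spaces isomorphic to a Hilbert space; see Borchard and Wachsmuth [3]. This excludes a sufficient condition for exponential convergence, but it gives no lower bound on the error.

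On the geometric side, Pisier [12] identified power-type renormings with martingale type and cotype. Fang, Hu, Bao and Liu [5] recently showed that the two power types can be realized by one norm. We use their theorem to show that our lower bound cannot be improved.

### 1.2 Improvements over Previous Results

Let $\Lambda_m(\mathcal E,\kappa)$ be the worst energy error after $m$ steps over $\kappa$-norming dictionaries (Definition 2.1). Let $1+p_X$ and $s_X$ be the martingale type and cotype indices of $X$, and put
$$\gamma(X)=\frac{s_Xp_X}{s_X-1-p_X}\in(0,\infty].$$

**(1) A lower bound for every functional.** If $\gamma(X)<\infty$, then $\Lambda_m(\mathcal E,\kappa)\ge c\,m^{-\gamma(X)}$ for every admissible $\mathcal E$, every $\kappa>1$ and all $m$. Every exponent below $\gamma(X)$ is achieved by some $\mathcal E$ (Theorem 3.4). A sharpness result usually exhibits one bad functional, whereas here the functional is arbitrary.

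**(2) A characterization of Hilbert spaces.** If $X$ is not isomorphic to a Hilbert space, then $\Lambda_m(\mathcal E,\kappa)^{1/m}\to1$ for every $\mathcal E$ and every $\kappa>1$, even when $\gamma(X)=\infty$ (Theorem 3.6).

**(3) Fixed loads and fixed dictionaries.** If $\gamma(X)<\infty$, an algebraic lower bound holds along a subsequence for a generic load and one dictionary. It applies to every method that takes its steps in that dictionary and never increases the energy (Theorem 3.7).

## 2 Energies, Conjugates and Dyadic Martingales

**Setting.** Let $X$ be a real reflexive Banach space with $\dim X\ge2$. An *energy* is a Fréchet differentiable $\mathcal E:X\to\mathbb R$ that satisfies the assumptions of [2] for some $0<p\le1$, $s>1$ and $\alpha>0$:

- **(A)** $\mathcal E'$ is $p$-Hölder continuous on every bounded set;
- **(B)** $\langle\mathcal E'(u)-\mathcal E'(v),u-v\rangle\ge\alpha\|u-v\|^s$ for all $u,v\in X$.

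Integration along segments gives
$$\frac\alpha s\|z\|^s\le\mathcal E(u+z)-\mathcal E(u)-\langle\mathcal E'(u),z\rangle\le L\|z\|^{p+1},\tag{1}$$
where the upper bound holds for $u,z$ in a bounded set, on which $L$ depends. For $f\in X^*$, the functional $\mathcal E_f=\mathcal E-f$ has a unique minimizer $u_f^*$. We write $e_f(u)=\mathcal E_f(u)-\mathcal E_f(u_f^*)$.

A *radial dictionary* is a weakly closed set $\mathcal D$ with $\mathbb R\mathcal D=\mathcal D$. It is *$\kappa$-norming* if
$$\|\phi\|\le\kappa\sup\{|\phi(w)|:w\in\mathcal D,\ \|w\|=1\}\qquad\text{for all }\phi\in X^*.$$
A sequence $(u_m)_{m\ge0}$ is *greedy* for a functional if each $u_{m+1}$ minimizes that functional on $u_m+\mathcal D$. We allow any initial point, which amounts to applying the algorithm of [2] to a translate of the functional. Greedy sequences for energies exist by [2, Lemma 2.3].

**Definition 2.1.** $\Lambda_m(\mathcal E,\kappa)$ is the supremum of $e_f(u_m)$ over all loads with $\|f\|\le1$, all $\kappa$-norming radial dictionaries, and all greedy sequences for $\mathcal E_f$ with $e_f(u_0)\le1$.

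Most of our dictionaries have the form
$$\mathcal D(g,\nu)=\{z\in X:|g(z)|\le|\nu(z)|\},\qquad g,\nu\in X^*.$$
This is a $\kappa$-norming radial dictionary if $\nu\ne0$ and $\|g\|\le\frac{\kappa-1}{\kappa+1}\|\nu\|$. The verification is in Section 5, which is independent of the rest of the paper.

For a Banach space $Y$ of dimension at least two, let $s(Y)\in[2,\infty]$ be the infimum of those $r$ for which $Y$ has an equivalent norm with modulus of convexity at least $c\varepsilon^r$. Set
$$s_X=s(X),\qquad r_X=s(X^*),\qquad p_X=\frac1{r_X-1},\qquad s_X'=\frac{s_X}{s_X-1}.$$
By duality, $1+p_X$ is the supremum of the power types of smoothness of equivalent norms on $X$. By [12], $s_X$ and $r_X$ are finite exactly when $X$ is superreflexive, and $1+p_X$ and $s_X$ are its martingale type and cotype indices. Note that
$$r_X/s_X'=1+1/\gamma(X).\tag{2}$$

Let $F(f)=\sup_u\,(f(u)-\mathcal E(u))$ be the conjugate of $\mathcal E$. The *normalized pair at $f$* is
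$$V(u)=e_f(u_f^*+u),\qquad G(h)=F(f+h)-F(f)-h(u_f^*).$$
We write $\Delta_z\Phi(y)=\Phi(y+z)+\Phi(y-z)-2\Phi(y)$, so that $\Delta_hF(f)=G(h)+G(-h)$.

**Lemma 2.2.** *Let $\mathcal E$ be an energy.*

*(a) $F$ is of class $C^1$ and Lipschitz on bounded sets. The convex functions $V,G$ are nonnegative and vanish at $0$. Moreover $h(u)\le V(u)+G(h)$, with equality if $u=G'(h)$.*

*(b) $G(h)\ge c\|h\|^{1+1/p}$, uniformly for $f,h$ in a bounded set. In particular, $F$ is strictly convex.*

*(c) If $G(g)\ge\lambda>0$, there is $v\in X$ with $V(v)\le\lambda=g(v)$.*

*Proof.* (a) By (B), $\alpha\|u_f^*-u_{f'}^*\|^{s-1}\le\|f-f'\|$. Thus the subgradient $u_f^*$ of $F$ is continuous in $f$ and bounded on bounded sets. The rest follows because $G$ is the conjugate of $V$.

(b) By (1), $V(u)\le L\|u\|^{p+1}$ for $\|u\|\le1$. Enlarge $L$ so that $\|h\|\le2L$. Apply (a) to a vector $u$ of norm $(\|h\|/2L)^{1/p}$ with $h(u)=\|h\|\|u\|$.

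(c) The vector $u=G'(g)$ satisfies $g(u)\ge V(u)+\lambda$. Take $v=\lambda u/g(u)$ and use convexity. ∎

The next two lemmas are variants of known facts; compare [4] for the first, and [12, 13] for the use of submultiplicativity in the second. We prove the forms that we need. In both, $U$ is the open unit ball of $Y$. Recall that a bounded midpoint convex function on $U$ is convex, and is Lipschitz on every smaller concentric ball.

**Lemma 2.3.** *If $\Phi:U\to\mathbb R$ is bounded and $\Delta_z\Phi(y)\ge c\|z\|^r$ whenever $y\pm z\in U$, where $c>0$, then $s(Y)\le r$.*

*Proof.* After symmetrizing and rescaling, we may assume that $\Phi$ is even, $\Phi(0)=0$ and $c=2$. Then $\Phi(y)\ge\|y\|^r$. Hence $C=\{\Phi\le4^{-r}\}$ is the unit ball of an equivalent norm, and its points have norm at most $1/4$. Let $L\ge1$ be a Lipschitz constant of $\Phi$ on $U/2$. If $y\pm z\in C$, then $\Phi(y)\le4^{-r}-\|z\|^r$, so $(1+\|z\|^r/L)y\in C$. This is convexity of power type $r$. ∎

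Applying the lemma to $\mathcal E$ and to $F$ gives $s_X\le s$ and $p_X\ge p$. In particular, a space that carries an energy is superreflexive.

A *dyadic martingale* is a finite sequence $N_j=N_{j-1}+\varepsilon_jd_j$, $1\le j\le n$, where $N_0$ is constant, the $\varepsilon_j$ are independent uniform signs, and $d_j$ depends only on $\varepsilon_1,\dots,\varepsilon_{j-1}$. For every function $\Phi$,
$$\mathbb E\Phi(N_n)-\Phi(N_0)=\frac12\,\mathbb E\sum_j\Delta_{d_j}\Phi(N_{j-1}).\tag{3}$$
Let $\#_\rho(N)$ be the number of indices $j$ with $\|d_j\|\ge\rho$. Let $b_Y(\rho)$ be the supremum of $\mathbb E\#_\rho(N)$ over dyadic martingales with values in $U$.

**Lemma 2.4.** *If $s(Y)<\infty$, then $b_Y(\rho)\ge\frac13(6\rho)^{-s(Y)}$ for all $0<\rho<1/6$.*

*Proof.* Write $b=b_Y$. This function is nonincreasing and at least $1$ on $(0,1)$. When $b(\rho)<\infty$, let $-\Phi_\rho(y)$ be the supremum defining $b(\rho)$, restricted to martingales that start at $y$. Joining martingales that start at $y\pm z$ gives
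$$-b(\rho)\le\Phi_\rho\le0,\qquad\Delta_z\Phi_\rho(y)\ge2\cdot\mathbf 1_{\{\|z\|\ge\rho\}}.$$
Thus $\Phi_\rho$ is convex. If $\ell$ is a subgradient at $y$, $y+z\in U$ and $\|z\|\ge2\rho$, then
$$\Phi_\rho(y+z)-\Phi_\rho(y)-\ell(z)\ge\Delta_{z/2}\Phi_\rho(y+z/2)\ge2.\tag{4}$$

Cut a martingale in $U$ into pieces, ending a piece as soon as the martingale is at distance at least $2\rho$ from where that piece began. At most one piece on each path does not end in this way. By (4) and optional stopping, the expected number of pieces is at most $1+b(\rho)/2$.

An increment of norm at least $4\rho$ is necessarily the last of its piece. Replace it by zero. Conditionally on the past, the piece then becomes a dyadic martingale in an open ball of radius $6\rho$. Hence, for $0<\rho,\rho'<1$,
$$b(6\rho\rho')\le\big(1+b(\rho)/2\big)\big(1+b(\rho')\big)\le3\,b(\rho)\,b(\rho').$$
So $B(t)=3b(t/6)$ is submultiplicative on $(0,1)$.

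Suppose that $B(t)<t^{-s(Y)}$ for some $t\in(0,1)$. Then $b(\rho)\le C\rho^{-r_1}$ on $(0,1)$ for some $0<r_1<s(Y)$. For $r_1<r<s(Y)$, the function $\Phi=\sum_{k\ge1}2^{-kr}\Phi_{2^{-k}}$ is bounded and satisfies $\Delta_z\Phi\ge2^{1-r}\|z\|^r$. This contradicts Lemma 2.3. ∎

## 3 Convergence Rates Imposed by the Space

We begin with the upper bound, following the argument of [10, 11].

**Proposition 3.1.** *Let $\mathcal E$ be an energy with exponents $p,s$. If $s>p+1$, then $\Lambda_m(\mathcal E,\kappa)=O(m^{-sp/(s-1-p)})$. If $s=p+1$, then $\Lambda_m(\mathcal E,\kappa)$ decays exponentially.*

*Proof.* All the iterates in Definition 2.1 lie in one ball. Put $\lambda_k=e_f(u_k)$. The one-step estimate [2, Proposition 3.1] and the norming property give
$$\lambda_k-\lambda_{k+1}\ge c\|\mathcal E_f'(u_k)\|^{1+1/p},\qquad c=c(\mathcal E,\kappa)>0.$$
By (1),
$$\lambda_k\le\sup_{t\ge0}\Big(t\|\mathcal E_f'(u_k)\|-\frac\alpha st^s\Big)=C\|\mathcal E_f'(u_k)\|^{s/(s-1)}.$$
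Hence $\lambda_{k+1}\le\lambda_k-c'\lambda_k^{1+a}$, where $a=(s-1-p)/(sp)$. If $a=0$, this is exponential decay. If $a>0$, it gives $\lambda_{k+1}^{-a}\ge\lambda_k^{-a}+ac'$ as long as $\lambda_{k+1}>0$. ∎

For the lower bound we look for a load at which $F$ is strongly curved in one direction $g$ and nearly flat in another direction $\nu$. Martingales in $X$ provide $g$, and martingales in $X^*$ provide $\nu$. The average in the next lemma allows us to find both at the same load.

**Lemma 3.2.** *Let $\mathcal E$ be an energy, $f_0\in X^*$ and $R>0$. There is $C_0$ with the following property. For every $0<\eta\le1$ and every finitely valued random vector $\xi$ in $X^*$ with $\|\xi\|\le R$, there are $f,g\in X^*$ such that*
$$\|f-f_0\|\le R,\qquad\|g\|\le C_0\,\eta^{1/s_X'},\qquad\mathbb E\,\Delta_gF(f+\xi)\ge\eta.$$

*Proof.* Let $\bar F(h)$ be $\mathbb EF(f_0+\xi+h)$ minus its first-order Taylor polynomial at $h=0$. By Lemma 2.2(b) and convexity, $\bar F(h)\ge\delta\|h\|$ for $\|h\|\ge R$, with $\delta>0$ independent of $\xi$. For $\|u\|<\delta$, the supremum
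$$\Psi(u)=\sup_h\,\big(h(u)-\bar F(h)\big)$$
is therefore attained at some $h$ with $\|h\|\le R$. The function $\Psi$ is convex, and $0\le\Psi(u)\le R\delta$.

Put $\rho=C_0\eta^{1/s_X'}$ and suppose that the conclusion fails. Test $\Psi(u\pm z)$ with $h\pm g$, where $\|g\|=\rho$ and $g(z)=\rho\|z\|$. This gives
$$\Delta_z\Psi(u)\ge2g(z)-\Delta_g\bar F(h)\ge2\rho\|z\|-\eta,$$
which is at least $\eta$ when $\|z\|\ge\eta/\rho$. Applying (3) to martingales in the open ball of radius $\delta$, we obtain
$$b_X\Big(\frac{\eta^{1/s_X}}{C_0\delta}\Big)\le\frac{2R\delta}\eta.$$
If $C_0\delta>6$, Lemma 2.4 bounds the left side below by $(C_0\delta/6)^{s_X}/(3\eta)$. This is a contradiction for large $C_0$. ∎

The next proposition is the main step. It turns the contrast between curved and flat directions into a slow greedy sequence.

**Proposition 3.3.** *Let $(V,G)$ be a normalized pair, $\lambda,\rho>0$ and $m\ge1$. Let $g\in X^*$, and let $(Z_j)_{j\le n}$ be a dyadic martingale in $X^*$ with $Z_0=0$. Assume that*
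$$G(g)\ge\lambda,\qquad\mathbb EG(Z_n)\le\lambda/64,\qquad\mathbb P\big(\#_\rho(Z)\ge m\big)\ge1/2.$$
*Then there are a value $h$ of $Z$ with $G(h)\le\lambda$, a functional $\nu$ with $\|\nu\|\ge\rho$, and $u_0\in X$ such that $J=V-h+2g$ satisfies*
$$J(u_0)\le10\lambda,\qquad J(u_m)\ge3\lambda/8$$
*along every greedy sequence for $J$ over $\mathcal D(200g,\nu)$ that starts at $u_0$.*

*Proof.* Dividing $V,g,Z,\rho$ by $\lambda$ and replacing $G$ by $G(\lambda\,\cdot)/\lambda$, we may assume that $\lambda=1$. By Lemma 2.2(c), choose $v$ with $V(v)\le1=g(v)$. Put $I=[1/4,1/2]$ and
$$H(x,h)=\max_{-1\le t\le36}\big(tx-G(h+tg)\big),\qquad x\in\mathbb R,\ h\in X^*.$$
This function is concave in $h$, and convex in $x$ with slopes in $[-1,36]$. By Lemma 2.2(a),
$$V(u)-h(u)\ge H(g(u),h)\ge-G(h).\tag{5}$$

*Step 1: choice of $h$ and $\nu$.* The function $\Psi(h)=-\int_IH(x,h)\,dx$ is convex. By (5), $\Psi(h)\le G(h)/4$, and $H(x,0)\le V(xv)\le1/2$ on $I$. Thus $\mathbb E\Psi(Z_n)-\Psi(0)\le1/4$.

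The variable $Z_n(v)$ has mean zero and is at most $1+G(Z_n)$, so its negative part has mean at most $2$. By (3), Markov's inequality and Doob's maximal inequality, each of the events
$$\sum_j\Delta_{d_j}\Psi(Z_{j-1})>4,\qquad\max_jG(Z_j)>\frac18,\qquad\min_jZ_j(v)<-16$$
has probability at most $1/8$. Some path avoids all three and has at least $m$ increments of norm at least $\rho$. For one of these increments, $h=Z_{j-1}$ and $\nu=d_j$ satisfy
$$G(h)\le\frac18,\qquad h(v)\ge-16,\qquad\int_I\Sigma(x)\,dx\le\frac4m,\tag{6}$$
where $\Sigma(x)=2H(x,h)-H(x,h+\nu)-H(x,h-\nu)\ge0$.

*Step 2: the shape of $J$.* Let $\chi(x)=H(x,h)+2x$. Its slopes lie in $[1,38]$, and $J(u)\ge\chi(g(u))$ by (5). We claim that
$$\min\{J(u):g(u)=x\}=\chi(x)\qquad\text{for }x\in I.\tag{7}$$
The function $t\mapsto tx-G(h+tg)$ is at least $-1/8$ at $t=0$ and at most $-1/4$ at $t=-1$. It is at most $-1$ at $t=36$, since $G(h+36g)\ge(h+36g)(v)-1\ge19$. Its maximum is therefore attained at an interior point $t$. Then $u=G'(h+tg)$ satisfies $g(u)=x$ and $J(u)=\chi(x)$, which proves (7).

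Next apply (5) with $h+\nu$ and with $h-\nu$, and take the larger of the two resulting bounds. For every $u\in X$, with $x=g(u)$, we get
$$J(u)\ge\chi(x)-\tfrac12\Sigma(x)+|\nu(u)-\zeta(x)|,\tag{8}$$
where $\zeta(x)=\frac12\big(H(x,h-\nu)-H(x,h+\nu)\big)$. On all of $\mathbb R$, $\zeta$ is $19$-Lipschitz and $\Sigma$ is $74$-Lipschitz.

*Step 3: the greedy sequence.* By (7), choose $u_0$ with $g(u_0)=1/2$ and $J(u_0)=\chi(1/2)$. Then $J(u_0)\le J(v/2)\le10$. Put $x_k=g(u_k)$, $\delta_k=x_k-x_{k+1}$ and $\delta_{-1}=0$.

Suppose that $x_0,\dots,x_k\in I$. The dictionary contains $\ker g$, so (7) gives
$$\chi(x_{k+1})\le J(u_{k+1})\le\chi(x_k).$$
Hence $\delta_k\ge0$, and $J(u_i)-\chi(x_i)\le38\delta_{i-1}$ for $0\le i\le k+1$. From the definition of the dictionary and (8),
$$200\delta_k\le|\nu(u_{k+1}-u_k)|\le38\delta_{k-1}+38\delta_k+19\delta_k+\tfrac12\big(\Sigma(x_k)+\Sigma(x_{k+1})\big).$$
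For $x\in[x_{k+1},x_k]$, the last term is at most $\Sigma(x)+37\delta_k$. Therefore
$$106\,\delta_k\le38\,\delta_{k-1}+\Sigma(x)\qquad\text{for all }x\in[x_{k+1},x_k].\tag{9}$$

Assume that $x_l<1/4$ for a first index $l\le m$. Replace $x_l$ by $1/4$ and shorten $\delta_{l-1}$ accordingly; this preserves (9). Integrate (9) over $[x_{k+1},x_k]$ and sum over $k<l$. Since $\sum\delta_{k-1}\delta_k\le\sum\delta_k^2$ and $\sum\delta_k=1/4$, the Cauchy–Schwarz inequality and (6) give
$$\frac{68}{16m}\le68\sum_{k<l}\delta_k^2\le\int_I\Sigma(x)\,dx\le\frac4m,$$
which is false. Thus $x_m\ge1/4$, and $J(u_m)\ge\chi(1/4)\ge\frac12-G(h)\ge\frac38$. ∎

**Theorem 3.4.** *Let $X$ be superreflexive and $\kappa>1$.*

*(i) If $\gamma(X)<\infty$, then for every energy $\mathcal E$ on $X$ there is $c>0$ such that*
$$\Lambda_m(\mathcal E,\kappa)\ge c\,m^{-\gamma(X)}\qquad\text{for all }m\ge1.$$

*(ii) For every $\gamma<\gamma(X)$ there is an energy with $\Lambda_m(\mathcal E,\kappa)=O(m^{-\gamma})$. One may take $\gamma=\gamma(X)$ if this number is finite and the infima $s(X)$ and $s(X^*)$ are attained.*

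*Proof.* (i) Take $C_0$ from Lemma 3.2 with $f_0=0$ and $R=1/4$. Let $M$ be the oscillation of $F$ on the ball of radius $1/2$. For a small $c_1>0$, independent of $m$, set
$$\eta=c_1m^{-\gamma(X)},\qquad\rho=200\,\frac{\kappa+1}{\kappa-1}\,C_0\,\eta^{1/s_X'}.$$
By Lemma 2.4 and (2), there is a dyadic martingale $N$ in $X^*$, bounded by $1/4$, with
$$\mathbb E\#_\rho(N)\ge c_2\,\eta^{-1-1/\gamma(X)}=c_2\,c_1^{-1/\gamma(X)}\,m/\eta,$$
where $c_2>0$ does not depend on $c_1$ or $m$. For small $c_1$ we thus have $\mathbb E\#_\rho(N)/m\ge2+256M/\eta$.

Call a node $A$ of the tree of $N$ a *checkpoint* if it is the root, or if it is reached by the $km$-th increment of norm at least $\rho$ for some $k\ge1$. Let $N_A$ be the value of $N$ at $A$, and let $\mathbb P(A)$ be the probability of visiting $A$. Let $Z^A$ be the continuation of $N-N_A$ from $A$, stopped at the next checkpoint if there is one. Call $A$ *long* if $\mathbb P(\#_\rho(Z^A)\ge m)\ge1/2$.

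The sum of $\mathbb P(A)$ over all checkpoints is at least $\mathbb E\#_\rho(N)/m$. If $A$ is not long, then $\mathbb P(A)$ is at most twice the probability that $A$ is the last checkpoint visited. These events are disjoint, so
$$W:=\sum_{A\text{ long}}\mathbb P(A)\ge256M/\eta.$$

Choose a long checkpoint with probability $\mathbb P(A)/W$, and apply Lemma 3.2 to $\xi=N_A$. Let $f,g$ be the resulting functionals, and put
$$\tau_A=\mathbb EF(f+N_A+Z^A_{\rm end})-F(f+N_A)\ge0.$$
The sum $\sum_A\mathbb P(A)\tau_A$ over all checkpoints telescopes and is at most $M$. The average of $\tau_A$ over long checkpoints is therefore at most $\eta/256$. Hence some long $A$ satisfies
$$2\lambda:=\Delta_gF(f+N_A)\ge128\,\tau_A+\eta/2.$$

Consider the normalized pair at $f+N_A$. We have $\mathbb EG(Z^A_{\rm end})=\tau_A\le\lambda/64$, and $G(g)\ge\lambda$ after a change of sign of $g$ if necessary. Apply Proposition 3.3 to $Z^A$. The resulting dictionary is $\kappa$-norming by the choice of $\rho$.

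Up to a translation and an additive constant, $J$ is $\mathcal E_{f'}$ with $f'=f+N_A+h-2g$, and $\min J=-G(h-2g)\le0$. Since $F$ is Lipschitz on bounded sets, $\lambda\le C\|g\|$, and the initial error is at most
$$10\lambda+G(h-2g)\le11\lambda+C\|g\|\le C'\|g\|.$$
Also $\|f'\|\le1/2+2\|g\|$, because $N_A+h$ is a value of $N$. For small $c_1$ both quantities are at most $1$. Thus $\Lambda_m(\mathcal E,\kappa)\ge3\lambda/8\ge3\eta/32$.

(ii) Suppose that $X$ has an equivalent norm with convexity of power type $s$ and another with smoothness of power type $p+1$. By [5, Main Theorem], one equivalent norm $|\cdot|$ has both properties. By the characterizations of power types in [15], $\mathcal E=|\cdot|^s$ satisfies (B), and its derivative is $p$-Hölder on the unit sphere. This derivative is homogeneous of degree $s-1\ge1$, so (A) holds. Apply Proposition 3.1 with $(p,s)$ close to $(p_X,s_X)$, or equal to it when the infima are attained. ∎

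Part (i) does not cover the case $\gamma(X)=\infty$. For that case we need two directions that keep their roles at all small scales. The idea of using a Hessian to put a Euclidean norm on finite-dimensional subspaces appears in [3].

**Lemma 3.5.** *Let $\mathcal E$ be an energy on a space not isomorphic to a Hilbert space, and let $K\ge1$. There are $f,g,\nu\in X^*$ with $\|f\|<1$ and $\|\nu\|=K\|g\|>0$ such that the normalized pair at $f$ satisfies*
$$\max_\pm G(\pm t\nu)\le\max_\pm G(\pm tg)\qquad\text{for all small }t>0.$$

*Proof.* A space whose finite-dimensional subspaces are uniformly Euclidean is isomorphic to a Hilbert space [8]. Hence some finite-dimensional $Y\subset X^*$ is at Banach–Mazur distance greater than $16K$ from Euclidean space.

Take a smooth nonzero $\psi\ge0$ with compact support in the open unit ball of $Y$. The quadratic form $Q(y)=\int_YF\,\partial_y^2\psi$ is positive definite, since $F$ is strictly convex. So there are $g_0,\nu\in Y$ with $\|\nu\|=16K\|g_0\|$ and $Q(g_0)>Q(\nu)$. They are necessarily linearly independent.

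On each affine plane parallel to $g_0$ and $\nu$, the second derivatives of $F$ in these two directions are nonnegative measures $\mu_1$ and $\mu_2$. By Fubini's theorem, $\int\psi\,d\mu_1>\int\psi\,d\mu_2$ on some such plane. The Besicovitch differentiation theorem, applied to $\mu_1+\mu_2$, gives a point $f$ with $\psi(f)>0$ such that
$$\mu_1(B_t)>\mu_2(B_t)\qquad\text{for all small }t,\tag{10}$$
where $B_t=\{f+ag_0+b\nu:a^2+b^2\le t^2\}$.

Let $\Gamma(a,b)=G(ag_0+b\nu)$, with $G$ normalized at $f$. The divergence theorem gives
$$\mu_1(B_t)=\int_0^{2\pi}a\,\Gamma_a\,d\vartheta,\qquad\mu_2(B_t)=\int_0^{2\pi}b\,\Gamma_b\,d\vartheta,\qquad(a,b)=t(\cos\vartheta,\sin\vartheta).$$
Indeed, these identities follow by mollification when the circle has zero mass. They then hold for all $t$, because the left sides are monotone and the right sides are continuous.

Let $\lambda=\max_\pm\Gamma(0,\pm t/2)$ and suppose that $\max_\pm\Gamma(\pm8t,0)\le\lambda$. At each point of the circle, convexity gives
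$$\lambda\ge\Gamma(8a,0)\ge7a\,\Gamma_a-b\,\Gamma_b,\qquad a\,\Gamma_a+b\,\Gamma_b\ge\Gamma.$$
Moreover, $\Gamma\ge\lambda$ on a half-plane that contains one of the points $(0,\pm t/2)$, and hence on at least one third of the circle. Integrating, we obtain
$$7\mu_1(B_t)-\mu_2(B_t)\le2\pi\lambda\le3\mu_1(B_t)+3\mu_2(B_t).$$
This contradicts (10). The lemma follows with $g=16g_0$. ∎

**Theorem 3.6.** *Let $\mathcal E$ be an energy on a space not isomorphic to a Hilbert space, and let $\kappa>1$ and $0<\theta<1$. There are a load with $\|f\|\le1$, a $\kappa$-norming radial dictionary and $c>0$ such that, for every $m$, some greedy sequence satisfies*
$$e_f(u_0)\le1,\qquad e_f(u_m)\ge c\,\theta^m.$$
*Consequently, $\Lambda_m(\mathcal E,\kappa)$ decays exponentially for some energy on $X$ if and only if $X$ is isomorphic to a Hilbert space.*

*Proof.* Choose an integer $n\ge1$ with $4^{-s/n}\ge\theta$. Apply Lemma 3.5 with $K=16n(\kappa+1)/(\kappa-1)$, and work with the normalized pair at $f$. Put $\omega=\nu/(16n)$ and $\phi_\pm=g\pm\omega$. The dictionary
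$$\mathcal D=\mathcal D(g,\omega)=\{z:\phi_+(z)\phi_-(z)\le0\}$$
is $\kappa$-norming.

The function $t\mapsto\max_\pm G(\pm tg)/t$ is continuous and positive, and it tends to $0$ as $t\to0$. For each integer $j\ge j_0$, with $j_0$ large, it takes the value $2^{-j}$ at some small $t$. Lemma 2.2(a),(c) and Lemma 3.5 then give a vector $v_j$ such that
$$V(v_j)\le1,\qquad|g(v_j)|=2^{-j},\qquad|\omega(u)|\le\frac{2^{-j-3}}n\ \text{ whenever }V(u)\le V(v_j).\tag{11}$$

For $a\ge0$, let $w_\pm(a)$ minimize $V$ on $\{\phi_\pm=a\}$. By convexity it also minimizes $V$ on $\{\phi_\pm\ge a\}$. It is continuous in $a$, since it has the form $G'(\tau\phi_\pm)$ and $\tau\mapsto\phi_\pm(G'(\tau\phi_\pm))$ is continuous and strictly increasing. Define
$$T_\pm(a)=\max\{0,\phi_\mp(w_\pm(a))\}.$$

We claim that the passage from $w_\pm(a)$ to $w_\mp(T_\pm(a))$ is a greedy step. Take the upper sign and let $b=\phi_-(w_+(a))$. If $b\le0$, then $-w_+(a)\in\mathcal D$, and this step reaches the minimizer $0$. If $b>0$, note that every $z\in\mathcal D$ has $\phi_+(z)\ge0$ or $\phi_-(z)\ge0$. Hence
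$$V(w_+(a)+z)\ge\min\{V(w_+(a)),V(w_-(b))\}=V(w_-(b)).$$
Since $w_-(b)-w_+(a)\in\ker\phi_-\subset\mathcal D$, the claim follows.

Fix $L\ge1$. Among the indices $j_0,\dots,j_0+2L-1$ there are $j_1<\dots<j_L$ for which the numbers $g(v_j)$ have the same sign. We may assume that they are positive, since replacing $(g,\omega)$ by $(-g,-\omega)$ does not change $\mathcal D$. For these indices $\phi_\pm(v_j)\ge2^{-j-1}$, so (11) yields
$$V(w_\pm(a))\le V(v_j),\qquad T_\pm(a)\ge a-\frac{2^{-j-2}}n\qquad\text{for }0\le a\le2^{-j-1}.\tag{12}$$

Consider the greedy sequences $w_+(a_0),w_-(a_1),w_+(a_2),\dots$ with $0\le a_0\le2^{-j_1-1}$. Their initial errors are at most $1$. Since the maps $T_\pm$ are continuous and fix $0$, the possible values of $a_k$ fill an interval $[0,A_k]$.

If $A_k\ge2^{-j_i-1}$, then $n$ applications of (12), each to a suitable point of the current interval, give $A_{k+n}\ge2^{-j_i-2}$. For $i<L$ this is at least $2^{-j_{i+1}-1}$. By induction, $A_{nL}\ge2^{-j_0-1}4^{-L}$. By (1), one of these sequences has error at least $c\,4^{-sL}$ after $nL$ steps, with $c$ independent of $L$. Taking $L=\lceil m/n\rceil$ and using the monotonicity of the error proves the first assertion.

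Conversely, the square of an equivalent Hilbert norm is an energy with $p=1$ and $s=2$, and Proposition 3.1 applies. ∎

In Theorem 3.4(i), the load and the dictionary depend on $m$. The last result fixes both, at the price of a weaker bound.

**Theorem 3.7.** *Let $\mathcal E$ be an energy on $X$, where $\gamma(X)<\infty$, and let $\beta>\beta_0:=(p_X+1)/(s_X-1-p_X)$. For every $f$ in a dense $G_\delta$ subset of $X^*$ and every $\kappa>1$, there is a $\kappa$-norming radial dictionary $\mathcal D$ with the following property. For infinitely many $m$ there is $u_0$ with $e_f(u_0)\le1$ such that*
$$\|u_m-u_f^*\|\ge m^{-\beta}$$
*whenever $u_{k+1}-u_k\in\mathcal D$ and $e_f(u_{k+1})\le e_f(u_k)$ for all $k$.*

*Proof.* For $j\ge1$, let $O_j$ be the set of loads $f$ for which there are $\lambda\in(0,1)$, nonzero $g,\nu\in X^*$ and an integer $m\ge j$ with
$$\Delta_gF(f)>2\lambda,\qquad\Delta_\nu F(f)<\lambda,\qquad\|\nu\|\ge4^jm\|g\|,\qquad\lambda\ge2m^{-\beta}\|g\|.\tag{13}$$
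This set is open. To see that it is dense, fix $f_0$ and $R>0$, and let $M$ be the oscillation of $F$ on the ball of radius $2R$ about $f_0$.

For small $\eta$, Lemma 2.4 gives a dyadic martingale $N$ in $X^*$, bounded by $R$, with $\mathbb E\#_\rho(N)\ge8M/\eta$ for $\rho=c\,\eta^{1/r_X}$. Choose a node whose next increment $\nu$ has norm at least $\rho$, with probability proportional to that of visiting it. Let $\xi$ be the value of $N$ at this node, and take $f,g$ from Lemma 3.2. By (3), $\mathbb E\Delta_\nu F(f+\xi)\le\eta/4$. Hence, at some node,
$$3\lambda:=\Delta_gF(f+\xi)\ge3\Delta_\nu F(f+\xi)+\eta/4.$$
Take $m=\lfloor4^{-j}\rho/(C_0\eta^{1/s_X'})\rfloor$, which is of order $\eta^{-1/(s_X\beta_0)}$. We have $\lambda\le C\|g\|$ and $\lambda/\|g\|\ge c'\eta^{1/s_X}\ge c''m^{-\beta_0}$. Thus $f+\xi\in O_j$ for small $\eta$, and $O_j$ is dense.

Now let $f\in\bigcap_jO_j$, with data $\lambda_j,g_j,\nu_j,m_j$ as in (13). Let $\mathcal D$ be the dictionary of Proposition 5.2 for the functionals $\nu_j/\|\nu_j\|$, with $\delta$ so small that it is $\kappa$-norming. Work with the normalized pair at $f$.

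By Lemma 2.2(c), there is $u_0$ with $V(u_0)\le\lambda_j$ and $\|u_0\|\ge\lambda_j/\|g_j\|$. By Lemma 2.2(a), all iterates satisfy $|\nu_j(u_k)|\le2\lambda_j$. Each step therefore has norm at most $16\cdot3^j\lambda_j/(\delta\|\nu_j\|)$. For large $j$,
$$\|u_{m_j}\|\ge\Big(1-\frac{16}\delta\Big(\frac34\Big)^j\Big)\frac{\lambda_j}{\|g_j\|}\ge m_j^{-\beta}.\qquad∎$$

**Remark 3.8.** In all three theorems the initial point may depend on $m$. We do not know whether the exponent $\gamma(X)$ can always be forced with a single load and a single dictionary.

## 4 Examples: functionals

Let $1<q<\infty$, and let $X$ be $L^q(\Omega)$ or $W_0^{1,q}(\Omega)$ for a bounded domain $\Omega$. These spaces embed in an $L^q$ space and contain $\ell^q$. Hence $s_X=\max\{q,2\}$ and $1+p_X=\min\{q,2\}$, and both indices are attained. Therefore
$$\gamma(X)=\frac{2(q-1)}{2-q}\quad(1<q<2),\qquad\gamma(X)=\frac q{q-2}\quad(q>2).$$

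### 4.1 A power of the norm in $L^q$

Let $1<q<2$ and $\mathcal E(u)=\|u\|_q^q/q$. In [2, Section 4.1] this functional is said to satisfy (B) with $s=q$. That is not possible, since $s\ge s_X=2$ by Lemma 2.3.

The functional $\mathcal E(u)+(\|u\|_q-R)_+^2$ is, however, an energy with $p=q-1$ and $s=2$. Its derivative is $(q-1)$-Hölder on bounded sets, and it is the sum of a convex function and a small multiple of $\|u\|_q^2$, which satisfies (B) with $s=2$ by [15]. For large $R$, the added term does not affect the sequences in Definition 2.1. Proposition 3.1 and Theorem 3.4 give
$$\Lambda_m(\mathcal E,\kappa)\asymp m^{-2(q-1)/(2-q)}\qquad(\kappa>1).$$

For the single load $f=0$, convergence is exponential for every $q>1$. Indeed, by [2, Proposition 3.1] a step from the unit sphere removes a fixed fraction of the energy, and homogeneity extends this to every point. This is why the loads must vary in Definition 2.1.

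### 4.2 The $q$-Laplacian energy

For $q>2$, the functional $\mathcal E(u)=\frac1q\int_\Omega|\nabla u|^q$ is an energy on $W_0^{1,q}(\Omega)$ with $p=1$ and $s=q$. Hence
$$\Lambda_m(\mathcal E,\kappa)\asymp m^{-q/(q-2)}\qquad(\kappa>1),$$
and no energy on this space has a better order. In particular, adding $\frac12\int_\Omega|\nabla u|^2$ removes the degeneracy of the equation but does not improve the worst-case order.

### 4.3 Every algebraic order, but no exponential rate

Let $X$ be the $\ell^2$-sum of the spaces $(\mathbb R^{k_n},\|\cdot\|_{q_n})$, where $q_n=2+1/n$ and $k_n^{1/2-1/q_n}\to\infty$. This space is not isomorphic to a Hilbert space. Uniform power-type estimates pass to $\ell^2$-sums [6], and finitely many summands may be renormed to be Euclidean. Thus $p_X=1$ and $s_X=2$. By Theorem 3.4(ii), each order $m^{-k}$ is achieved by some energy on $X$. By Theorem 3.6, no energy achieves an exponential rate.

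## 5 Examples of Dictionaries

Both dictionaries below are relatives of the coordinate-dominance cone of [2, Section 5.3]. For $\phi\in X^*$, write $\sigma$ for the supremum of $|\phi|$ over the unit vectors of the dictionary.

### 5.1 A cone defined by two functionals

**Proposition 5.1.** *If $\nu\ne0$ and $\|g\|\le\varepsilon\|\nu\|$ with $0<\varepsilon<1$, then $\mathcal D(g,\nu)$ is a $\frac{1+\varepsilon}{1-\varepsilon}$-norming radial dictionary.*

*Proof.* The set is clearly a weakly closed balanced cone. It contains a unit vector $w$ with $\nu(w)=\|\nu\|$. Put $\delta=\varepsilon/(1-\varepsilon)$, and let $x$ be a unit vector with $\nu(x)\ge0$. Then $z=x+\delta w$ satisfies
$$\nu(z)\ge\delta\|\nu\|=\varepsilon(1+\delta)\|\nu\|\ge|g(z)|,$$
so $z$ belongs to the dictionary. Hence $|\phi(x)|\le|\phi(z)|+\delta|\phi(w)|\le(1+2\delta)\sigma$. By symmetry this holds for every unit vector $x$, and $1+2\delta=\frac{1+\varepsilon}{1-\varepsilon}$. ∎

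### 5.2 A countable intersection of dominance cones

The next argument is an elementary case of Ball's plank theorem [7].

**Proposition 5.2.** *Let $(\nu_j)_{j\ge1}$ be unit functionals and $0<\delta<1$. Then*
$$\mathcal D=\{z:|\nu_j(z)|\ge\tfrac\delta4\,3^{-j}\|z\|\text{ for all }j\}$$
*is a $\frac{2+\delta}{2-\delta}$-norming radial dictionary.*

*Proof.* Each condition defines the union of two opposite closed convex cones, so $\mathcal D$ is a weakly closed balanced cone. Take unit vectors $w_j$ with $\nu_j(w_j)=1$. Given a unit vector $z_0$, put $z_j=z_{j-1}\pm\delta3^{-j}w_j$, with the sign chosen so that $|\nu_j(z_j)|\ge\delta3^{-j}$. The limit $z$ satisfies $\|z-z_j\|\le\delta3^{-j}/2$ for all $j\ge0$. Thus $\|z\|\le2$ and $|\nu_j(z)|\ge\delta3^{-j}/2$, so $z\in\mathcal D$. It follows that
$$|\phi(z_0)|\le(1+\delta/2)\,\sigma+(\delta/2)\|\phi\|.$$
Taking the supremum over $z_0$ completes the proof. ∎
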